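\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dv}{\operatorname{div}}

\title{A duality proof of spectral convergence\\ for graph-based multi-manifold clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia Trillos, He and Li proved error bounds for the eigenvalues and
eigenvectors of a graph Laplacian built on samples from a union of manifolds,
which may intersect and may differ in dimension. We give a short proof of these
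theorems. It rests on one deterministic estimate, which compares the graph
Dirichlet form with the limit operator for all $H^2$ functions at once and comes
from an integration by parts along the geodesic flow. Applied to eigenfunctions,
the estimate gives the upper bounds on eigenvalues and the convergence of
eigenvectors. Applied to the solution of a Poisson equation, it gives the lower
bounds. No smoothing of graph functions is needed. The resulting bounds are
somewhat stronger than the original ones.
\end{abstract}

\noindent\textbf{Keywords:} multi-manifold clustering, graph Laplacian,
spectral convergence, duality, geodesic flow.

\section{Introduction}

Multi-manifold clustering asks for the pieces $\M_1,\dots,\M_N$ of a union of
manifolds, given only a sample $x_1,\dots,x_n$ from the union. The spectral
approach joins nearby points, tries to discard the edges that run between
different manifolds, and clusters the data with the low eigenvectors of the
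graph Laplacian. Garc\'ia Trillos, He and Li \cite{GHL} justified this approach.
Suppose that the graph is an annular proximity graph on each manifold and has
few other edges. They showed that its spectrum then approximates, at an explicit
rate, that of a direct sum of weighted Laplacians on the $\M_l$. If the
dimensions differ, the nonzero limiting eigenvalues come only from the manifolds
of largest dimension.

Their proof passes between the graph and the manifolds in both directions. A
discretization map $P$ gives the upper bounds on graph eigenvalues. The lower
bounds require an interpolation map, built from a kernel tailored to the annulus,
that turns graph functions into $H^1$ functions and almost preserves norm and
energy. The two maps are analyzed through intermediate nonlocal energies, and
eigenvectors are then treated by induction along the spectrum.

We show that the map $P$ alone is enough. Consider a single manifold, with limit
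operator $A$, graph Dirichlet form $b$ and connectivity length $\eps$. Regard
graph functions $u$ as step functions. We prove that
\begin{equation}\label{eq:intro}
 |b(Pf,u)-\langle Af,u\rangle|
 \le C\bigl(\kappa\|A^{1/2}f\|+\eps\|Af\|\bigr)\,b(u,u)^{1/2}
 \qquad\text{for all $f\in H^2$ and all $u$},
\end{equation}
where $\kappa$ measures the sampling error. To bound the $k$-th graph eigenvalue
from above, take $f$ in the span of the first $k$ eigenfunctions of $A$ and
$u=Pf$. To bound it from below, take $u$ in the span of the first $k$ graph
eigenvectors, orthogonal to the first $k-1$ eigenfunctions of $A$, and solve
$Af=u$.

\subsection{Related work}

\subsubsection{Spectral convergence on one manifold}

The two-map method is due to Burago, Ivanov and Kurylev \cite{BIK} and was
adapted to random samples in \cite{GGHS}. Calder and Garc\'ia Trillos \cite{CG}
sharpen its conclusions by pointwise consistency. Cheng and Wu \cite{CW}
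interpolate with the heat kernel instead. We borrow two devices from this
literature: discretization by averaging, controlled by Liouville's theorem
\cite{BIK}, and a partition obtained by counting points in cells \cite{CG}.
Both are proved below.

Closest in spirit to \eqref{eq:intro} are the works of Garc\'ia Trillos, Li and
Venkatraman \cite{GLV} and Divol \cite{Divol}. They measure the residual of an
eigenfunction in a discrete $H^{-1}$ norm, using multiscale and concentration
arguments, and obtain rates that are finer than those considered here. Estimate
\eqref{eq:intro} is cruder, but it holds for all $f\in H^2$ simultaneously. It
can therefore be applied to the data-dependent function $A^{-1}u$, and this is
what replaces interpolation. Testing a consistency error on the solution of a
dual problem is the Aubin--Nitsche argument of finite element theory
\cite{Ciarlet}. Related operator-norm estimates for nonlocal operators on $\R^d$
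are proved by other methods in \cite{PSSZ}.

\subsubsection{Unions of manifolds}

Lu \cite{Lu} studies graph approximations of spaces glued from manifolds. As in
\cite{GHL}, which adapts an argument of \cite{Lu}, we control the edges between
manifolds by the supremum norm of eigenfunctions. Bungert and Slep\v{c}ev
\cite{BS} prove convergence without rates on intersecting manifolds of different
dimensions. Chen and Li \cite{CL} improve the rates for the angle-constrained
graphs of \cite{GHL} by testing the graph eigenvalue equation against a continuum
eigenfunction. They assume $C^{2,\alpha}$ densities, and their constants depend
on the index of the eigenvalue.

\subsection{Contributions and outline}

\begin{itemize}
\item We derive the three spectral convergence theorems of
\cite[Sections 2.3 and 2.4]{GHL} from \eqref{eq:intro}. The proof uses no
smoothing kernel, intermediate nonlocal energy or induction on eigenspaces, and
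it quotes no result on graph Laplacians.
\item The eigenvalue bound holds for a larger range of indices, and its term for
edges between manifolds carries a smaller power of the eigenvalue.
\item The eigenvector bound is linear in the discretization error, where the
original has a square root.
\end{itemize}

Section \ref{sec:setup} states the results and compares them with those of
\cite{GHL}. The proofs are in Appendix \ref{sec:proofs}; the main eigenvalue
theorem is complete at the end of Section \ref{sec:values}. We do not revisit
the separate question, treated in \cite[Section 3]{GHL}, of constructing graphs
with few edges between manifolds.

\section{Set up and main results}\label{sec:setup}

Let $\M_1,\dots,\M_N\subset\R^d$ be smooth, compact, connected manifolds without
boundary, of dimensions $m_l\ge1$, and put $m=\max_l m_l$. The points
$x_1,\dots,x_n$, $n\ge2$, are drawn independently from the probability measure
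\[
 d\mu=\sum_{l=1}^N w_l\rho_l\,d\vol_{\M_l},
\]
where $w_l>0$ and the $\rho_l$ are positive $C^2$ probability densities. We
write $p=w_l\rho_l$ on $\M_l$.

\begin{assumption}\label{as:1}
For $l\ne l'$, the set $\M_l\cap\M_{l'}$ has volume zero in both manifolds.
\end{assumption}

Almost surely each sample then lies on exactly one manifold, and we regard $\mu$
as a measure on the disjoint union. We write $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. On the sample we use
$\langle u,u'\rangle_n=\frac1n\sum_iu_iu'_i$ and its norm $\|\cdot\|_n$.
Positive constants $c,C$ depend only on the manifolds and on $\mu$, and may
change from line to line. Constants $c_k,C_k$ may also depend on $k$.

\subsection{Inner and outer connectivity}

Fix $0\le\eps_-<\eps_+$ and symmetric weights $\omega_{ij}\in[0,1]$, which may
depend on the whole sample. Following \cite{GHL}, we assume \emph{full inner
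connectivity}: with probability at least $1-C_1(n)$,
\begin{equation}\label{eq:inner}
 \omega_{ij}=\mathbf 1\{\eps_-\le|x_i-x_j|\le\eps_+\}
 \quad\text{whenever $x_i$ and $x_j$ lie on the same manifold.}
\end{equation}
Let $N_0$ be the largest number of edges of positive weight between two distinct
manifolds. Put $\eps=\eps_+$ and $h=\eps_+^{m+2}-\eps_-^{m+2}$. The graph
Laplacian
\[
 (\mathcal Lu)_i=\frac{2}{nh}\sum_j\omega_{ij}(u_i-u_j)
\]
has eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_n$.

\subsection{The limit operator}

On $\M_l$ let $\Delta_lf=-p^{-1}\dv(p^2\nabla f)$. The tensorized Laplacian of
\cite{GHL} is $\Delta_\M=\bigoplus_l\Delta_l$. Let
$0=\lambda_1=\dots=\lambda_N<\lambda_{N+1}\le\cdots$ be its eigenvalues and
$f_1,f_2,\dots$ corresponding orthonormal eigenfunctions. Put
\[
 \sigma_q=\int_{\{y\in\R^q:\,|y|\le1\}}y_1^2\,dy=\frac{|S^{q-1}|}{q(q+2)},
 \qquad \sigma=\sigma_m .
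\]

We use two textbook facts. First, $\Delta_l$ is self-adjoint with domain
$H^2(\M_l)$, its eigenfunctions are Lipschitz, and
\begin{equation}\label{eq:H2}
 \|\nabla f\|+\|\nabla^2f\|\le C\|\Delta_lf\|.
\end{equation}
This is elliptic regularity \cite[Chapter 8]{GT} together with the spectral gap.
Second, Nash's inequality gives
$\|\exp(-t\Delta_l)\|_{L^2\to L^\infty}\le Ct^{-m_l/4}$ for $0<t\le1$
\cite[Section 2.4]{Davies}. Applying this to $\exp(t\Delta_\M)f$ with
$t=1/(1+\lambda)$, we get
\begin{equation}\label{eq:sup}
 \|f\|_\infty^2\le C(1+\lambda)^{m/2}\|f\|^2
\end{equation}
for every linear combination $f$ of eigenfunctions of $\Delta_\M$ with
eigenvalues at most $\lambda$.

\subsection{Convergence results for equal dimensions}

Two free parameters $\delta$ and $\theta$ trade accuracy against probability.

\begin{assumption}\label{as:2}
$0<\delta\le\eps\le1$, $\ \eps_-\le\eps/4$, and $0<\theta\le1/2$.
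\end{assumption}

The errors are expressed in terms of
\[
 \kappa=\theta+\frac\delta\eps,\qquad
 \eta_k=\kappa+\eps\sqrt{\lambda_k},\qquad
 e_k=\frac{N_0}{n^2h}(1+\lambda_k)^{m/2}.
\]

\begin{theorem}[Eigenvalues]\label{thm:values}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold and that
$m_1=\dots=m_N$. With probability at least
$1-n\exp(-cn\theta^2\delta^m)-C_1(n)$, every $k$ with
$C\delta\sqrt{\lambda_k}\le1$ satisfies $k\le n$ and
\[
 |\hat\lambda_k-\sigma\lambda_k|\le Ce_k
 +C\Bigl(\eps\sqrt{\lambda_k}+\theta+\frac\delta\eps\Bigr)\lambda_k .
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item This contains the eigenvalue theorem of \cite{GHL}, where $\delta$ is
called $\tilde\delta$. That theorem requires
$C\delta\sqrt{\lambda_k}+C(\theta+\delta)<1/k$. Its error has
$\lambda_k^{m/2+1}$ in place of $\lambda_k^{m/2}$, and some further nonnegative
terms. Its failure probability is $C_1(n)$ plus a quantity no smaller than
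$\sum_lnw_l\exp(-cn\theta^2\delta^m)=n\exp(-cn\theta^2\delta^m)$.

\item We have made three conventions of \cite{GHL} explicit. The prefactor of
$\mathcal L$ is printed there as $1/(n^2h)$, but the Rayleigh quotient analyzed
in its Appendix A.1 is that of our $\mathcal L$. The bound $\omega_{ij}\le1$ is
used there when outer weights are summed. The condition $\delta\le\eps$ is not
listed there, but the proof needs it, since it uses $\eps_+-2\tilde\delta$ as a
radius in Appendix A.3. For $\delta>\eps$ the stated error would exceed the
eigenvalue itself.

\item The angle condition on intersections in \cite{GHL} is not needed here. The
ratio $1/4$ can be replaced by any fixed number less than $1$, by moving the
interval $[\eps/2,3\eps/4]$ in Section \ref{sec:local}.
\end{enumerate}
\end{remark}

\begin{theorem}[Eigenvectors]\label{thm:vectors}
On the event of Theorem \ref{thm:values} the following holds for every $k$. If
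$e_k+\kappa+\eps\le c_k$, then for each eigenvector $v$ of $\mathcal L$ with
eigenvalue $\hat\lambda_k$ and $\|v\|_n=1$, there is
$f\in\operatorname{span}\{f_j:\lambda_j=\lambda_k\}$ with $\|f\|=1$ and
\[
 \|f-v\|_n\le C\sqrt{e_k}+C_k\eta_k .
\]
\end{theorem}

\begin{remark}
After decreasing $c_k$ we have $C_k\eta_k\le\sqrt{\eta_k}$, so the error is at
most $C(e_k+\eta_k)^{1/2}$ with $C$ independent of $k$. This implies the bound
$[Ce_k+C(\eta_k+\eps^2)]^{1/2}+C_k\delta$ of \cite{GHL}. The hypothesis there,
that $e_k+\eta_k+\eps^2$ be small in terms of $k$, is equivalent to ours.
\end{remark}

\subsection{Mixed dimensions}\label{sec:mixed}

For arbitrary dimensions we redefine the limit spectrum. Let
$\lambda_1=\dots=\lambda_N=0$, and let $f_1,\dots,f_N$ be the normalized
indicators of the manifolds. Let $(\lambda_k,f_k)_{k>N}$ be the eigenpairs of
$\bigoplus_{m_l=m}\Delta_l$ with nonzero eigenvalue, in increasing order, with
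$f_k$ extended by zero to the other manifolds. For equal dimensions nothing has
changed.

\begin{theorem}\label{thm:mixed}
With these definitions, Theorems \ref{thm:values} and \ref{thm:vectors} hold for
arbitrary $m_1,\dots,m_N$.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{BS} L. Bungert and D. Slep\v{c}ev. Convergence of graph Dirichlet
energies and graph Laplacians on intersecting manifolds of varying dimensions.
arXiv:2509.24458, 2025.
\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the
Laplace--Beltrami operator. \emph{J. Spectr. Theory} 4:675--714, 2014.
\bibitem{CG} J. Calder and N. Garc\'ia Trillos. Improved spectral convergence
rates for graph Laplacians on $\eps$-graphs and $k$-NN graphs.
\emph{Appl. Comput. Harmon. Anal.} 60:123--175, 2022.
\bibitem{Chavel} I. Chavel. \emph{Riemannian Geometry: A Modern Introduction},
2nd ed. Cambridge University Press, 2006.
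\bibitem{CL} H. Chen and C. Li. Minimax rates and improved spectral convergence
for multi-manifold clustering. arXiv:2610.15892, 2026.
\bibitem{CW} X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph
Laplacian by manifold heat interpolation. arXiv:2101.09875, 2021.
\bibitem{Ciarlet} P. G. Ciarlet. \emph{The Finite Element Method for Elliptic
Problems}. North-Holland, 1978.
\bibitem{Davies} E. B. Davies. \emph{Heat Kernels and Spectral Theory}.
Cambridge University Press, 1989.
\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}.
Springer, 1993.
\bibitem{Divol} V. Divol. Spectral stability of empirical metric-measure
Laplacians. arXiv:2608.23150, 2026.
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v{c}ev. Error
estimates for spectral convergence of the graph Laplacian on random geometric
graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.}
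20:827--887, 2020.
\bibitem{GHL} N. Garc\'ia Trillos, P. He and C. Li. Large sample spectral
analysis of graph-based multi-manifold clustering. \emph{J. Mach. Learn. Res.}
24(143):1--71, 2023. Section numbers refer to arXiv:2107.13610.
\bibitem{GLV} N. Garc\'ia Trillos, C. Li and R. Venkatraman. Minimax rates for
the estimation of eigenpairs of weighted Laplace--Beltrami operators on
manifolds. arXiv:2506.00171, 2025.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential
Equations of Second Order}. Springer, 2001.
\bibitem{Hartman} P. Hartman. \emph{Ordinary Differential Equations}, 2nd ed.
SIAM, 2002.
\bibitem{Lu} J. Lu. Graph approximations to the Laplacian spectra.
arXiv:1910.09224, 2019.
\bibitem{PSSZ} A. Piatnitski, V. Sloushch, T. Suslina and E. Zhizhina. On
operator estimates in homogenization of non-local operators of convolution type.
arXiv:2204.13771, 2022.
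\end{thebibliography}

\appendix
\section{Proofs of main results}\label{sec:proofs}

We allow arbitrary dimensions throughout, with $(\lambda_k,f_k)$ as in Section
\ref{sec:mixed}.

\subsection{Discrete and continuum forms}

The graph Dirichlet form is
\[
 b(u,u')=\langle\mathcal Lu,u'\rangle_n
 =\frac1{n^2h}\sum_{i,j}\omega_{ij}(u_i-u_j)(u'_i-u'_j),\qquad b(u)=b(u,u).
\]
Let $b_l$ be the part of the sum with $x_i,x_j\in\M_l$. Put $b_I=\sum_lb_l$ and
$b_O=b-b_I$. All these forms are nonnegative, and counting edges gives
\begin{equation}\label{eq:outer}
 b_O(u)\le \frac{CN_0}{n^2h}\|u\|_\infty^2 .
\end{equation}
The eigenvalues $\nu_k$ of $b_I$ with respect to $\langle\cdot,\cdot\rangle_n$
satisfy $\nu_k\le\hat\lambda_k$ by the min-max principle.

We compare $b_I$ with the operator
\[
 A=\bigoplus_ls_l\Delta_l,\qquad
 s_l=\frac{\sigma_{m_l}(\eps_+^{m_l+2}-\eps_-^{m_l+2})}{h}\asymp\eps^{m_l-m}\ge1,
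\]
whose eigenvalues we denote by $\alpha_1\le\alpha_2\le\cdots$. Since
$Af_k=\sigma\lambda_kf_k$, we have $\alpha_k\le\sigma\lambda_k$. For equal
dimensions $A=\sigma\Delta_\M$ and $\alpha_k=\sigma\lambda_k$. In general $A$ has
\emph{extra} eigenvalues, namely the nonzero eigenvalues of the blocks with
$m_l<m$. These are at least $c/\eps$, so
\begin{equation}\label{eq:alpha}
 \alpha_k=\sigma\lambda_k\qquad\text{whenever }\eps\lambda_k\le c .
\end{equation}

\subsection{The discretization map}

The only probabilistic step is the following form of the construction in
\cite{CG}.

\begin{lemma}\label{lem:cells}
With probability at least $1-n\exp(-cn\theta^2\delta^m)$, the disjoint union of
the manifolds has a measurable partition $U_1,\dots,U_n$ such that every point of
$U_i$ lies on the manifold of $x_i$ within geodesic distance $\delta$ of $x_i$,
and $|n\mu(U_i)-1|\le\theta$.
\end{lemma}

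\begin{proof}
Partition each $\M_l$ into the Voronoi cells $V$ of a maximal
$\delta/2$-separated set. Each cell has diameter at most $\delta$ and contains a
ball of radius $\delta/4$, so $\mu(V)\ge c\delta^{m_l}\ge c\delta^m=:a$. There
are at most $1/a$ cells. Let $n_V$ be the number of samples in $V$. By Chernoff's
bound,
\[
 |n_V-n\mu(V)|\le\tfrac12\theta\,n\mu(V)\quad\text{for all }V,
\]
except with probability $(2/a)\exp(-na\theta^2/12)$. If $na\ge2$, this is at most
$n\exp(-na\theta^2/12)$. If $na<2$, the latter number exceeds $1$ and there is
nothing to prove. Now cut each $V$ into $n_V$ pieces of equal $\mu$-measure and
assign one piece to each sample in $V$.
\end{proof}

From now on we fix a sample for which this construction succeeds and
\eqref{eq:inner} holds. We identify $u\in\R^n$ with the \emph{step function}
equal to $u_i$ on $U_i$. Then
\begin{equation}\label{eq:norms}
 |\langle u,u'\rangle-\langle u,u'\rangle_n|\le\theta\|u\|_n\|u'\|_n .
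\end{equation}
Let $P$ be the orthogonal projection of $L^2(\mu)$ onto the step functions. It
averages over each $U_i$, so $\|Pf\|_\infty\le\|f\|_\infty$.

\begin{proposition}\label{prop:main}
Let $f$ be $H^2$ on each manifold, and put
$\E(f)=\kappa\|A^{1/2}f\|+\eps\|Af\|$. Then
\begin{equation}\label{eq:crude}
 \|f-Pf\|\le C\delta\|A^{1/2}f\|,\qquad b_I(Pf)\le C\|A^{1/2}f\|^2 .
\end{equation}
If $\kappa+\eps\le c$, then for every step function $u$,
\begin{equation}\label{eq:key}
 |b_I(Pf,u)-\langle Af,u\rangle|\le C\E(f)\,b_I(u)^{1/2},
\end{equation}
and consequently
\begin{equation}\label{eq:energy}
 b_I(Pf)^{1/2}\le\|A^{1/2}f\|+C\E(f).
\end{equation}
\end{proposition}

\subsection{Preliminary estimates on one manifold}\label{sec:local}

Fix $l$ and write $M=\M_l$, $q=m_l$ and $B=hb_l$. Give the unit tangent bundle
$SM$ the measure $d\vol(x)\,d\xi$, where $d\xi$ is surface measure on the unit
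sphere (counting measure if $q=1$). Write $(\cdot,\cdot)$ and $\|\cdot\|_*$ for
the inner product and norm of $L^2(SM)$. Functions on $M$ are also functions on
$SM$, and for them $\|\cdot\|_*$ is comparable to $\|\cdot\|$.

Let $T_r$ be composition with the geodesic flow at time $r$, so that
$T_rf(x,\xi)=f(\exp_x(r\xi))$ for $f$ on $M$. The flow preserves the measure on
$SM$ (Liouville's theorem, see \cite{Chavel}), so $(T_r)$ is a unitary group. Put
$D_r=T_r-I$, and let a dot denote the derivative along the flow. Whenever the
derivatives involved are in $L^2$,
\begin{equation}\label{eq:taylor}
 D_rg=\int_0^rT_s\dot g\,ds,\qquad
 \|D_rg\|_*\le|r|\,\|\dot g\|_*,\qquad
 \|D_rg-r\dot g\|_*\le r^2\|\ddot g\|_* .
\end{equation}
For $f\in H^2(M)$ we have $\dot f=\nabla f\cdot\xi$ and
$\ddot f=\nabla^2f(\xi,\xi)$.

We also use geodesic polar coordinates $y=\exp_x(r\xi)$, in which
$d\vol(y)=J\,r^{q-1}dr\,d\xi$. We set $J=0$ beyond the cut locus, so that
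$r=d_M(x,y)$ wherever $J>0$. By compactness, $J$ is bounded, $J=1+O(r)$, and
$|x-y|\le d_M(x,y)\le|x-y|+C|x-y|^2$.

\begin{lemma}\label{lem:polar}
There are $R\in[\eps,C\eps]$ and functions $0\le W_r\le C$ on $SM$ such that, for
all step functions $u,u'$,
\begin{equation}\label{eq:polar}
 B(u,u')=\int_0^R(W_rD_ru,D_ru')\,r^{q-1}dr .
\end{equation}
If $\kappa+\eps\le c$, then $W_r\ge c$ for $r\in[\eps/2,3\eps/4]$, and with
$\chi=\mathbf 1_{[\eps_-,\eps_+]}$,
\begin{equation}\label{eq:W}
 \int_0^R\|W_r-\chi(r)p^2\|_\infty\,dr\le C\eps(\kappa+\eps).
\end{equation}
\end{lemma}

\begin{proof}
For $x\in U_i$ and $y=\exp_x(r\xi)\in U_j$, put
\[
 W_r(x,\xi)=\omega_{ij}\,\frac{p(x)\,p(y)\,J}{n\mu(U_i)\cdot n\mu(U_j)} .
\]
Writing the $(i,j)$ term of $B$ as an integral over $U_i\times U_j$ gives
\eqref{eq:polar}, with the integral taken over $(0,\infty)$. Where $J>0$ we have
$|d_M(x_i,x_j)-r|\le2\delta$. So by \eqref{eq:inner}, $\omega_{ij}=\chi(r)$
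unless $r$ is within $\tau=C(\delta+\eps^2)$ of $\eps_-$ or $\eps_+$. In
particular, $W_r=0$ for $r>R:=\eps+\tau$.

Outside these two exceptional intervals,
$W_r=\chi(r)\bigl(p(x)^2+O(\theta+\eps)\bigr)$. The intervals have total length
at most $4\tau\le C\eps(\kappa+\eps)$, and they miss $[\eps/2,3\eps/4]$ when
$\kappa+\eps$ is small. Both remaining claims follow.
\end{proof}

The next lemma is the classical comparison of a modulus of continuity with its
average; see \cite{DL}. It is the reason why the hole in the annulus does no
harm.

\begin{lemma}\label{lem:modulus}
If $\kappa+\eps\le c$, then for every step function $u$,
\[
 \Omega(u):=\sup_{0\le r\le R}\|D_ru\|_*\le C\eps^{-q/2}B(u)^{1/2}.
\]
\end{lemma}

\begin{proof}
By unitarity, $\phi(r)=\|D_ru\|_*$ is even and subadditive. For
$0\le r\le\eps/8$, average the inequality
$\phi(r)^2\le2\phi(s+r)^2+2\phi(s)^2$ over $s\in[\eps/2,5\eps/8]$. By Lemma
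\ref{lem:polar},
\[
 \phi(r)^2\le\frac{32}{\eps}\int_{\eps/2}^{3\eps/4}\phi(s)^2\,ds
 \le C\eps^{-q}B(u).
\]
Every $r\le R$ is a sum of boundedly many numbers in $[0,\eps/8]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

We work on $M=\M_l$ and sum over $l$ at the end. Recall that
$hs_l\asymp\eps^{q+2}$, that $s_l\ge c$, and that
$\|\nabla f\|\asymp\|\Delta_l^{1/2}f\|$.

\medskip\noindent\emph{Proof of \eqref{eq:crude}.}
Functions that are constant on the cells $V$ of Lemma \ref{lem:cells} are step
functions. Hence $Pf$ approximates $f$ at least as well as the cell averages do,
and by \eqref{eq:taylor},
\begin{equation}\label{eq:poincare}
\begin{split}
 \|f-Pf\|^2&\le\sum_V\frac1{2\mu(V)}\iint_{V\times V}|f(x)-f(y)|^2\,d\mu\,d\mu\\
 &\le\frac{C}{\delta^q}\int_0^\delta\|D_rf\|_*^2\,r^{q-1}dr
 \le C\delta^2\|\nabla f\|^2 .
\end{split}
\end{equation}
It follows that
$\|D_rPf\|_*\le\|D_rf\|_*+2\|f-Pf\|_*\le C\eps\|\nabla f\|$ for $r\le R$. By
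\eqref{eq:polar}, $B(Pf)\le C\eps^{q+2}\|\nabla f\|^2$, that is,
$b_l(Pf)\le Cs_l\|\nabla f\|^2$. Summing over $l$ gives \eqref{eq:crude}.

\medskip\noindent\emph{Proof of \eqref{eq:key}.}
Put $G=\kappa\|\nabla f\|+\eps\|\Delta_lf\|$, and write $\approx$ for equality up
to an error of at most $C\eps^{q+1}G\,\Omega(u)$. By \eqref{eq:taylor},
\eqref{eq:poincare} and \eqref{eq:H2},
\[
 \|D_rPf-r\dot f\|_*\le2\|f-Pf\|_*+r^2\|\ddot f\|_*\le C\eps G
 \qquad(0\le r\le R).
\]
We insert this in \eqref{eq:polar} and then use \eqref{eq:W}, noting that
$(\kappa+\eps)\|\nabla f\|\le CG$. With $F=p^2\dot f$ we obtain
\[
 B(Pf,u)\approx\int_0^R(W_r\dot f,D_ru)\,r^q\,dr
 \approx\int_{\eps_-}^{\eps_+}(F,D_ru)\,r^q\,dr .
\]
Now integrate by parts along the flow. Since $T_r^*=T_{-r}$,
\[
 (F,D_ru)=(D_{-r}F,u)=-\int_0^r(\dot F,T_su)\,ds
 =-r(\dot F,u)-\int_0^r(\dot F,D_su)\,ds .
\]
Here $\dot F=\xi\cdot\nabla_\xi(p^2\nabla f)$, so
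$\|\dot F\|_*\le C\|\Delta_lf\|$, and the last integral is at most
$CG\,\Omega(u)$ in absolute value. The mean of $\dot F$ over the unit sphere at
$x$ is $q^{-1}\dv(p^2\nabla f)=-q^{-1}p\,\Delta_lf$, and $u$ does not depend on
$\xi$. Therefore
\[
 B(Pf,u)\approx-(\dot F,u)\int_{\eps_-}^{\eps_+}r^{q+1}dr
 =\frac{|S^{q-1}|}{q}\,\frac{\eps_+^{q+2}-\eps_-^{q+2}}{q+2}\,
  \langle\Delta_lf,u\rangle
 =hs_l\langle\Delta_lf,u\rangle .
\]
By Lemma \ref{lem:modulus}, the total error is at most
$C(hs_l)^{1/2}G\,B(u)^{1/2}$. Dividing by $h$,
\[
 |b_l(Pf,u)-\langle s_l\Delta_lf,u\rangle|\le Cs_l^{1/2}G\,b_l(u)^{1/2}.
\]
Since $s_l^{1/2}\le Cs_l$, we have $s_l^{1/2}G\le C\E(f)$. Summing over $l$ gives
\eqref{eq:key}.

\medskip\noindent\emph{Proof of \eqref{eq:energy}.}
By \eqref{eq:crude},
\[
 \langle Af,Pf\rangle\le\|A^{1/2}f\|^2+C\delta\|Af\|\,\|A^{1/2}f\|
 \le\bigl(\|A^{1/2}f\|+C\E(f)\bigr)^2 .
\]
Take $u=Pf$ in \eqref{eq:key}, and use that $z^2\le a^2+a'z$ implies $z\le a+a'$
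for nonnegative numbers. \qed

\subsection{Proof of Theorem \ref{thm:values}}\label{sec:values}

We show that if $C\delta\sqrt{\lambda_k}\le1$, then $k\le n$ and
\begin{equation}\label{eq:chain}
 (1-C\eta_k)\,\alpha_k\le\nu_k\le\hat\lambda_k
 \le(1+C\eta_k)\,\sigma\lambda_k+Ce_k .
\end{equation}
For equal dimensions $\alpha_k=\sigma\lambda_k$, so this is the theorem. For
$k>N$ we have $\kappa+\eps\le C\eta_k$, so \eqref{eq:key} and \eqref{eq:energy}
are available when $k>N$ and $\eta_k\le c$.

\medskip\noindent\emph{Upper bound.}
Let $f\in\operatorname{span}\{f_1,\dots,f_k\}$ with $\|f\|=1$. Then
$\|A^{1/2}f\|^2\le\sigma\lambda_k$ and $\E(f)\le C\eta_k\sqrt{\lambda_k}$, whence
\[
 b_I(Pf)\le(1+C\eta_k)\,\sigma\lambda_k .
\]
This follows from \eqref{eq:energy} if $k>N$ and $\eta_k\le c$, and from
\eqref{eq:crude} otherwise. By \eqref{eq:outer} and \eqref{eq:sup},
$b_O(Pf)\le Ce_k$. By \eqref{eq:norms} and \eqref{eq:crude},
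\[
 \|Pf\|_n^2\ge\frac{1-C\delta^2\lambda_k}{1+\theta}\ge\frac13,
 \qquad\text{so}\qquad \|Pf\|_n^{-2}\le1+C\min(\eta_k,1).
\]
Thus the functions $Pf$ span a space of dimension $k$, and the min-max principle
gives the upper bound.

\medskip\noindent\emph{Lower bound.}
We may assume that $k>N$ and $\eta_k\le c$, since otherwise the left side of
\eqref{eq:chain} is at most zero for large $C$. The span of the first $k$
eigenvectors of $b_I$ contains a function $u$ with $\|u\|=1$ that is orthogonal
in $L^2(\mu)$ to the first $k-1$ eigenfunctions of $A$. By \eqref{eq:norms},
$b_I(u)\le\nu_k/(1-\theta)$.

Those $k-1$ eigenfunctions include a basis of $\ker A$. So we can solve $Af=u$
with $f\in H^2$, and
\[
 \|A^{1/2}f\|\le\alpha_k^{-1/2},\qquad
 \E(f)\le\kappa\,\alpha_k^{-1/2}+\eps\le C\eta_k\,\alpha_k^{-1/2}.
\]
By \eqref{eq:key}, Cauchy--Schwarz and \eqref{eq:energy},
\[
 1=\langle Af,u\rangle
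 \le\bigl(b_I(Pf)^{1/2}+C\E(f)\bigr)\,b_I(u)^{1/2}
 \le(1+C\eta_k)\Bigl(\frac{\nu_k}{\alpha_k}\Bigr)^{1/2}.
\]
This is the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:vectors}}

Put $\lambda=\sigma\lambda_k$, $\mathcal I=\{j:\lambda_j=\lambda_k\}$ and
$t=e_k+\kappa+\eps$. Fix $K$, depending only on $k$, with
$\sigma\lambda_{K+1}\ge2\lambda+2$. Let $(v_j)$ be an orthonormal eigenbasis of
$\mathcal L$ with $v_k=v$.

For small $c_k$, \eqref{eq:alpha} and \eqref{eq:chain} show that $\nu_j$ and
$\hat\lambda_j$ are within $C_kt$ of $\sigma\lambda_j$ for $j\le K+1$. Hence
$|\hat\lambda_j-\lambda|\ge1/C_k$ for $j\notin\mathcal I$, and
$\hat\lambda_j\ge2\lambda+1$ for $j>K$. Moreover, the trace of $b_I$ over $K$
orthonormal vectors is at least $\nu_1+\dots+\nu_K$ (Ky Fan's inequality), so
\begin{equation}\label{eq:fan}
 \sum_{j\le K}b_O(v_j)\le\sum_{j\le K}(\hat\lambda_j-\nu_j)\le C_kt .
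\end{equation}

Let $f$ be a unit vector of $E=\operatorname{span}\{f_j:j\in\mathcal I\}$. For
step functions $u$ we have $\langle Af,u\rangle=\lambda\langle Pf,u\rangle$. So
\eqref{eq:key}, \eqref{eq:norms} and $b_O(Pf)\le Ce_k$ give
\[
 |b(Pf,u)-\lambda\langle Pf,u\rangle_n|
 \le C_k\eta_k\bigl(b(u)+\|u\|_n^2\bigr)^{1/2}+C\bigl(e_k\,b_O(u)\bigr)^{1/2}.
\]
We make two choices of $u$.
\begin{itemize}
\item Take $u=v_j$ with $j\le K$ and $j\notin\mathcal I$. By \eqref{eq:fan},
$|\langle Pf,v_j\rangle_n|\le C_k(\eta_k+\sqrt{e_kt})$.
\item Take for $u$ the component of $Pf$ in $\operatorname{span}\{v_j:j>K\}$. The
left side is then $b(u)-\lambda\|u\|_n^2\ge b(u)/2$, and $\|u\|_n^2\le b(u)$. So
$\|u\|_n\le C_k\eta_k+C\sqrt{e_k}$.
\end{itemize}
Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle_n$, onto
$\hat E=\operatorname{span}\{v_j:j\in\mathcal I\}$. Once $C_k\sqrt t\le1$, the
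two estimates give
\[
 \|Pf-\Pi Pf\|_n\le\zeta:=C\sqrt{e_k}+C_k\eta_k .
\]
By \eqref{eq:norms} and \eqref{eq:crude}, $|\|Pf\|_n-1|\le C_k\eta_k$. Since $f$
is Lipschitz, $\|f-Pf\|_n\le C_k\delta\le C_k\eta_k$. Thus both
$\|f-\Pi Pf\|_n$ and $|\|\Pi Pf\|_n-1|$ are at most $C\zeta$.

For small $c_k$, the map $\Pi P\colon E\to\hat E$ is therefore injective. The
dimensions agree, so it is onto. Choose the unit vector $f$ so that $\Pi Pf$ is a
positive multiple of $v$. Then $\|f-v\|_n\le C\zeta$. \qed

\subsection{Different dimensions: proof of Theorem \ref{thm:mixed}}

The proofs of \eqref{eq:chain} and of the eigenvector bound did not use equality
of the dimensions. By \eqref{eq:alpha}, the eigenvalue bound is also proved when
$\eps\lambda_k\le c$. To cover all $k$ with one constant, it remains to show that
\begin{equation}\label{eq:last}
 \alpha_k\ge\bigl(1-C\eps\sqrt{\lambda_k}\bigr)\,\sigma\lambda_k .
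\end{equation}
This concerns only the continuum spectrum. We use the classical WKB construction
of approximate eigenfunctions.

\begin{lemma}\label{lem:wkb}
For $\Lambda\ge0$ and every integer $j\ge1$, at least $j$ terms of the sequence
$(\sigma\lambda_i)$ lie within $C(j^{1/m}\sqrt\Lambda+j^{2/m})$ of $\Lambda$.
\end{lemma}

\begin{proof}
Work on a manifold of dimension $m$, where $A=\sigma\Delta_l$. A first-order
equation with $C^2$ Hamiltonian and noncharacteristic $C^2$ data has a local
$C^2$ solution \cite[Chapter VI]{Hartman}. With zero data on a hypersurface, this
gives a real function $\psi\in C^2$ satisfying $\sigma p|\nabla\psi|^2=1$ near a
small closed coordinate cube. For smooth $a$ supported in the cube,
\[
 (A-\Lambda)\bigl(a\,\mathrm e^{\mathrm i\sqrt\Lambda\psi}\bigr)
 =\mathrm e^{\mathrm i\sqrt\Lambda\psi}
 \Bigl(Aa+\mathrm i\sqrt\Lambda\,\bigl(aA\psi-2\sigma p\,\nabla a\cdot\nabla\psi\bigr)\Bigr).
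\]
Let $a$ range over the complex span of $j$ disjointly supported translates of a
fixed bump function, rescaled to width $cj^{-1/m}$. Then
$\|a\|_{H^s}\le Cj^{s/m}\|a\|$ for $s=1,2$. We obtain a $j$-dimensional space on
which $\|(A-\Lambda)g\|\le C(j^{1/m}\sqrt\Lambda+j^{2/m})\|g\|$, and the spectral
theorem gives the claim.
\end{proof}

To prove \eqref{eq:last}, put $\lambda=\sigma\lambda_k$. We may assume that
$\eps\lambda_k>c$, by \eqref{eq:alpha}, and that $\eps\sqrt\lambda$ is small,
since otherwise \eqref{eq:last} is trivial.

Let $j$ be the number of extra eigenvalues of $A$ that are at most $\lambda$. If
$j=0$, then $\alpha_k=\lambda$. Otherwise, these eigenvalues correspond to
orthonormal eigenfunctions $g_1,\dots,g_j$ of $\Delta_\M$ with eigenvalues at
most $C\eps\lambda$. Applying \eqref{eq:sup} to $\sum_ig_i(x)g_i$ gives
$\sum_ig_i(x)^2\le C(1+\eps\lambda)^{m/2}$ for every $x$. Integrating,
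\[
 j\le C(1+\eps\lambda)^{m/2}\le C(\eps\lambda)^m .
\]
So for $0\le\Lambda\le\lambda$, the radius in Lemma \ref{lem:wkb} is at most
$r:=C\eps\lambda^{3/2}$, and we may assume that $3r\le\lambda$.

With $\Lambda=\lambda-2r$, the lemma places at least $j$ of the $\sigma\lambda_i$
in $[\lambda-3r,\lambda-r]$. All of them have $i<k$. Hence at most $k-1-j$ of the
$\sigma\lambda_i$ are less than $\lambda-3r$. Adding the extra eigenvalues, at
most $k-1$ eigenvalues of $A$ are less than $\lambda-3r$. Thus
$\alpha_k\ge\lambda-3r$, which is \eqref{eq:last}. Together with
\eqref{eq:chain}, this proves Theorem \ref{thm:mixed}. \qed

\end{document}
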